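\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Polynomial-Time Near-Minimax Algorithms\\ for Linear Bandits with Varying Arm Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LinIMED algorithms of Bian and Tan have regret $\widetilde O(d\sqrt T)$ in $d$-dimensional linear bandits whose arm sets may depend on the past. Jin recently showed that with $K$ arms per round the optimal regret is $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithmic factors. The algorithms attaining this rate take exponential time, and whether polynomial time suffices was left open. We show that it does. For polynomially many arms, this lowers the best regret of an efficient algorithm from $\widetilde O(d\sqrt T)$ to $\widetilde O(d^{3/4}\sqrt T)$. We also sharpen the best known upper and lower bounds on the minimax regret. For $K\ge d^{1+\epsilon}$ and every horizon, we show that it is of order $\min\{T,\ d^{3/4}\min\{\log K,d\}^{1/4}(T\log(1+\sqrt T/d))^{1/2}\}$. For the remaining $K$, our bounds differ by a factor $O(\log^{1/4}\min\{K,d\})$. Finally, for arm sets fixed in advance, a variant of SupLinIMED attains $O(\sqrt{dT\log K\log T})$, which removes the iterated logarithms from the best previous bound.
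\end{abstract}

\section{Introduction}
The stochastic linear bandit is a basic model of sequential decision making with side information. In each of $T$ rounds, a learner is shown at most $K$ arms, each described by a context in $\RR^d$. It pulls one arm and receives a noisy reward whose mean is an unknown linear function of the context. Its regret $R_T$ is the expected reward lost by not always pulling the best arm on offer. In applications such as recommendation, the arms on offer often depend on earlier choices and rewards. We call such arm sets \emph{adaptive}, and we call arm sets fixed before the first round \emph{oblivious}.

\subsection{Motivation and Related Work}
Write $m=\min\{K,d\}$ and $\ell=\min\{\log K,d\}$. \citet{bian} extended the Indexed Minimum Empirical Divergence (IMED) rule to linear bandits. Their best general guarantee is $O(d\sqrt T\log T)$, for LinIMED-3. It matches that of OFUL \citep{oful}, and its proof allows adaptive arm sets. \citet{linmed} study a randomized relative. Reductions to online regression give $O(\sqrt{mdT\log T})$ in polynomial time \citep{squarecb,fgmz}, and Feel-Good Thompson Sampling has the same regret \citep{zhang}.

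The closest work to ours is that of \citet{jin}, who proved the upper bounds
\[
O\Big((K\log (KT))^{1/4}\sqrt{dT\log(1+T/d)}\Big)\ \ (K\le d),\qquad
O\Big((d\ell)^{1/4}\sqrt{dT}\log(dT)\Big)\ \ (K\ge d)
\]
for adaptive arm sets. For $T\ge d^2$, the corresponding lower bounds in that paper are $\Omega(K^{1/4}\sqrt{dT})$ and $\Omega((d\min\{\log K/\log (2d),d\})^{1/4}\sqrt{dT})$. Jin's algorithms enumerate exponentially many experts, and finding a polynomial-time algorithm is stated there as the main open problem.

Oblivious arm sets are easier. SupLinUCB \citep{chu} and SupLinIMED \citep{bian} have regret $O(\sqrt{dT\log^3(KT)})$, by an independence argument that needs obliviousness. \citet{li19} improved this to $\sqrt{dT\log K\log T}\cdot\mathrm{poly}(\log\log(KT))$. They also proved a lower bound of $\Omega(\sqrt{dT\log K\log(T/d)})$ for $K\le2^{d/2}$ and long horizons. \citet{li21} treat infinite arm sets, again up to iterated logarithms.

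We give three algorithms and a lower bound, summarized in Table~\ref{tab}. LinAudit attains Jin's rates, up to logarithms in $d$ and $T$, in polynomial time. Among efficient algorithms, this is an improvement by a factor $m^{1/4}$ up to logarithms. LinGhost is not efficient, but together with our lower bound it determines the dependence of the minimax regret on $T$. SupLinIMED$^+$ matches the oblivious lower bound up to a constant.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|c|}
\hline
 & Order of the regret & Arm sets & Polynomial time?\\ \hline
LinIMED-3 \citep{bian} & $d\sqrt T\log T$ & adaptive & yes\\
SquareCB and its linear variant & $\sqrt{mdT\log T}$ & adaptive & yes\\
\citet{jin}, $K\le d$ & $K^{1/4}\sqrt{dT}\log^{3/4}T$ & adaptive & no\\
\citet{jin}, $K\ge d$ & $(d\ell)^{1/4}\sqrt{dT}\log T$ & adaptive & no\\
LinAudit (Theorem~\ref{thm:audit}) & $(m\log(KT))^{1/4}\sqrt{dT}\log^{7/4}T$ & adaptive & yes\\
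LinGhost (Theorem~\ref{thm:ghost}) & $(m\ell)^{1/4}\sqrt{dT\log T}$ & adaptive & no\\
Lower bound (Theorem~\ref{thm:lower}) & $(m\ell_0)^{1/4}\sqrt{dT\log T}$ & adaptive & \\ \hline
SupLinIMED \citep{bian} & $\sqrt{dT}\log^{3/2}(KT)$ & oblivious & yes\\
SupLinIMED$^+$ (Theorem~\ref{thm:sup}) & $\sqrt{\ell dT\log T}$ & oblivious & yes\\ \hline
\end{tabular}
\caption{Bounds for $T\ge d^3$, with $\ell_0=\min\{\log(e+K/d),d\}$. Time is measured in $d$, $K$ and $T$.}\label{tab}
\end{table}

\section{Problem Statement}
\paragraph{Notations:} We write $a\wedge b=\min\{a,b\}$, $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The pseudoinverse of $A$ is $A^\dagger$. Throughout, $2\le K\le\infty$ and
\[
m=K\wedge d,\quad \ell=(\log K)\wedge d,\quad \ell_0=\log(e+K/d)\wedge d,\quad \lambda=d\wedge\sqrt T,\quad D=d\log\big(1+\sqrt T/d\big).
\]
A \emph{$C$-design} for a family of vectors is a distribution $\pi$ on the family such that $\ip{x}{\omega}^2\le C\,\EE_{x'\sim\pi}\ip{x'}{\omega}^2$ for every member $x$ and every $\omega$. If the family is compact and spans at most $m$ dimensions, the Kiefer--Wolfowitz theorem provides an $m$-design. If it is also finite, the Frank--Wolfe method finds a $2m$-design in polynomial time \citep[Chapter~21]{book}.

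\paragraph{The Stochastic Linear Bandit Model:} We identify an arm with its context. In round $t$, the environment presents a nonempty compact set $\cA_t\subset\RR^d$ with $|\cA_t|\le K$. This set may depend on the unknown parameter $\theta^*$, on the whole past, and on private randomness. The learner, who knows $d$, $K$ and $T$, pulls $X_t\in\cA_t$ and observes
\[
Y_t=\mu(X_t)+\eta_t,\qquad \mu(x):=\ip{\theta^*}{x}.
\]
Let $\mathcal F_t$ be the history up to and including $\cA_t$, and let $\EE_t=\EE[\,\cdot\mid\mathcal F_t]$. Let $x_t^*$ maximize $\mu$ over $\cA_t$, and put $\Delta_t(x)=\mu(x_t^*)-\mu(x)$. The regret is $R_T=\EE\sum_{t=1}^T\Delta_t(X_t)$. Ties are broken by a fixed measurable rule, and running time counts arithmetic operations.

\begin{assumption}\label{as}
We have $\|\theta^*\|\le1$ and $\|x\|\le1$ for every arm. Moreover, $\EE[e^{a\eta_t}\mid\mathcal F_t,X_t]\le e^{a^2/2}$ for all $a\in\RR$.
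\end{assumption}
General bounds $S$ on the parameter, $L$ on the contexts and $R$ on the noise, as in \citet{bian}, reduce to this case by rescaling. Our upper bounds are then multiplied by $\max\{R,LS\}$.

\section{Description of the Algorithms}
LinAudit and LinGhost begin with the same change of variables. Let $V_t=\lambda I+\sum_{s\le t}X_sX_s^\top$ and $\sigma_t(x)=\|x\|_{V_{t-1}^{-1}}$, and put
\[
\hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s,\qquad \bar\theta_t=V_t^{-1}\sum_{s\le t}X_s\ip{\hat\theta_{s-1}}{X_s}.
\]
Thus $\bar\theta_t$ is ridge regression fitted to the past ridge predictions. Define a known linear map $\Phi_t:\RR^d\to\RR^{d+T}$ and an unknown vector $\zeta\in\RR^{d+T}$ by
\begin{align*}
\Phi_tx&=\big(\sqrt\lambda\,V_{t-1}^{-1}x,\ X_1^\top V_{t-1}^{-1}x,\dots,X_{t-1}^\top V_{t-1}^{-1}x,\ 0,\dots,0\big),\\
\zeta&=\big(\sqrt\lambda\,\theta^*,\ e_1,\dots,e_T\big),\qquad e_s:=\ip{\theta^*-\hat\theta_{s-1}}{X_s}.
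\end{align*}
Expanding the inner products and using the definition of $V_{t-1}$ gives, for all $t$ and $x$,
\begin{equation}\label{eq:lift}
\mu(x)=\ip{\bar\theta_{t-1}}{x}+\ip{\zeta}{\Phi_tx},\qquad \|\Phi_tx\|=\sigma_t(x).
\end{equation}
So the single vector $\zeta$ describes the error of $\bar\theta_{t-1}$ in every round. Lemma~\ref{lem:lift} shows that $\EE\|\zeta\|^2\le9D$.

\subsection{Description of the LinAudit Algorithm}
An adaptive environment can align a new arm with past noise, but not with future noise. LinAudit therefore opens an \emph{audit} for each arm $x\in\cA_s$ when the arm appears. The audit expresses part of $\Phi_sx$ as a combination of the vectors $\Phi_tX_t$ with $t\ge s$, and each weight is fixed before the corresponding reward is seen. This gives a confidence interval for that part, with no factor $\sqrt d$ for adaptivity. The part not yet expressed is the \emph{residual} $z_t^{s,x}$. The estimate of $\zeta$ is the shortest vector consistent with all the intervals.

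For $K<\infty$, put $\iota=\log(2dT)$, $\iota_K=\log(2dKT)$, $J=1+\lceil\log_2T\rceil$, and
\begin{equation}\label{eq:par}
\chi=(m\iota\iota_K)^{1/4},\qquad \nu=\tfrac12\sqrt{m\iota/\iota_K},\qquad b=6J\chi,\qquad \varepsilon=b\sqrt{D/T}.
\end{equation}

\begin{algorithm}[ht]
\caption{LinAudit}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\cC_0=\RR^{d+T}$.
\FOR{$t=1,\dots,T$}
\STATE Receive $\cA_t$. Let $\hat\zeta_{t-1}$ be the point of least norm in $\cC_{t-1}$, or $0$ if $\cC_{t-1}$ is empty.
\STATE For $x\in\cA_t$, compute $\hat\mu_t(x)=\ip{\bar\theta_{t-1}}{x}+\ip{\hat\zeta_{t-1}}{\Phi_tx}$ and $U_t(x)=\hat\mu_t(x)+b\,\sigma_t(x)$.
\STATE Put $\hat\Delta_t(x)=\max_{x'\in\cA_t}U_t(x')-U_t(x)$ and $g_t(x)=1+\hat\Delta_t(x)/\varepsilon$.
\STATE Compute a $2m$-design $\pi_t$ for the family $(x/\sqrt{g_t(x)})_{x\in\cA_t}$.
\STATE Let $p_t$ put mass $\pi_t(x)/g_t(x)$ on each $x$, and add the remaining mass to a maximizer of $U_t$.
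\STATE For $x\in\cA_t$, open an audit with $z^{t,x}_{t-1}=\Phi_tx$ and $o^{t,x}_{t-1}=0$.
\STATE Pull $X_t\sim p_t$. Put $f_t=\Phi_tX_t$ and $y_t=Y_t-\ip{\bar\theta_{t-1}}{X_t}$.
\STATE For all $s\le t$ and $x\in\cA_s$, update
\[ w_t^{s,x}=\nu\ip{f_t}{z^{s,x}_{t-1}},\qquad z_t^{s,x}=z_{t-1}^{s,x}-w_t^{s,x}f_t,\qquad o_t^{s,x}=o_{t-1}^{s,x}+w_t^{s,x}y_t.\]
\STATE $\cC_t=\big\{\vartheta\in\cC_{t-1}:\ |\ip{\vartheta}{\Phi_sx-z_t^{s,x}}-o_t^{s,x}|\le3\chi\sigma_s(x)\text{ for all }s\le t,\ x\in\cA_s\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Description of the LinGhost Algorithm}
LinGhost allows $K=\infty$. Its parameters are
\[
R_*=(m\ell)^{1/4}\sqrt{TD},\qquad \tau^2=\sqrt{m/\ell},\qquad c=R_*/D,\qquad \beta=R_*/(4mT),\qquad\gamma=2m\beta.
\]
If $R_*>T/2$, it plays arbitrarily. Otherwise, each $z\in\RR^{d+T}$ is an expert who recommends
\[
x_t(z)=\argmax_{x\in\cA_t}\big\{\ip{\bar\theta_{t-1}}{x}+\ip{z}{\Phi_tx}+\tfrac c2\sigma_t^2(x)\big\}.
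\]
Let $q_t$ be the law of $x_t(z)$ when $z$ has density proportional to $\exp(\beta\sum_{s<t}\hat r_s(x_s(z)))$ with respect to $\cN(0,\tau^2I)$. The algorithm draws $X_t$ from $p_t=(1-\gamma)q_t+\gamma\pi_t$, where $\pi_t$ is an $m$-design for $\cA_t$. It then sets
\[
H_t=\EE_{x\sim p_t}xx^\top,\qquad B_t(x)=2\wedge c\,\sigma_t^2(x),\qquad \hat r_t(x)=x^\top H_t^\dagger X_tY_t+B_t(x).
\]

\subsection{Description of the SupLinIMED$^+$ Algorithm}
Let $\Gamma=d\log(1+T/d)<T$ and $S'=\lceil\log_4(T/\Gamma)\rceil$. Each layer $s\in[S']$ stores a set of rounds $\Psi^s$, initially empty. It keeps $V^s=I+\sum_{t\in\Psi^s}X_tX_t^\top$ and $\hat\theta^s=(V^s)^{-1}\sum_{t\in\Psi^s}X_tY_t$. Round $t$ starts with $\hat\cA_1=\cA_t$ and visits $s=1,\dots,S'$ in order.
\begin{enumerate}
\item If some $x\in\hat\cA_s$ has $\|x\|_{(V^s)^{-1}}>2^{-s}$, pull the widest such arm, add $t$ to $\Psi^s$, and end the round.
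\item Otherwise, put $\hat\Delta^s(x)=\max_{x'\in\hat\cA_s}\ip{\hat\theta^s}{x'-x}$ and keep the arms with a small IMED index:
\[
\hat\cA_{s+1}=\Big\{x\in\hat\cA_s:\ \frac{\hat\Delta^s(x)^2}{64\cdot4^{-s}}+\log4^s\le\ell+\log4^{S'}\Big\}.
\]
\end{enumerate}
A round that passes every layer pulls any arm of $\hat\cA_{S'+1}$ and stores nothing.

\subsection{Relation to Earlier Algorithms}
LinAudit measures gaps between optimistic values, as LinIMED-3 does, but it randomizes instead of minimizing an index. Its sampling rule is the reweighted design of \citet{zhu}, which extends the inverse gap weighting of \citet{abelong}. The recursion for the audit weights is a form of the decorrelation method of \citet{deshpande}. What is new is the use of these audits to control \emph{online} prediction error. We do this through nested minimum-norm estimates and a dyadic decomposition of Rademacher--Menshov type.

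LinGhost follows \citet{jin} in running a geometric version of EXP4 \citep{auer} with an uncertainty bonus. It replaces Jin's finite family of repair sequences by a Gaussian family. These experts resemble perturbed-history estimates \citep{kveton}, and the comparison with a shifted Gaussian is familiar from PAC-Bayes margin bounds \citep{langford}.

SupLinIMED uses its index only for the final choice of an arm, whereas SupLinIMED$^+$ uses one in every layer. The resulting confidence schedule, and the idea of charging a failure at the scale of its own layer, are those that \citet{wang} used for a fixed arm set.

\section{Theorem Statements}
\begin{theorem}\label{thm:audit}
Under Assumption~\ref{as}, with $K<\infty$, LinAudit can be implemented in time polynomial in $d$, $K$ and $T$ so that
\[
R_T\le8+63\,\big(1+\lceil\log_2T\rceil\big)\big(m\log(2dT)\log(2dKT)\big)^{1/4}\sqrt{TD}.
\]
\end{theorem}

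\begin{theorem}\label{thm:ghost}
Under Assumption~\ref{as}, LinGhost satisfies $R_T\le35\,(m\ell)^{1/4}\sqrt{TD}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal $c_*>0$ with the following property. For all $d\ge2$, $K\ge2$, $T\ge1$ and every learner, some instance with standard Gaussian noise satisfies Assumption~\ref{as} and
\[
R_T\ge c_*\min\big\{T,\ (m\ell_0)^{1/4}\sqrt{TD}\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sup}
Under Assumption~\ref{as}, suppose that the arm sets are oblivious and that $\eta_1,\dots,\eta_T$ are drawn independently in advance. Then SupLinIMED$^+$ satisfies $R_T\le880\sqrt{\ell\,dT\log(1+T/d)}$.
\end{theorem}

We always have $R_T\le2T$ and $\ell\le(1+\log m)\ell_0$. If $K\ge d^{1+\epsilon}$, then also $\ell\le(1+1/\epsilon)\ell_0$. Theorems~\ref{thm:ghost} and~\ref{thm:lower} therefore give the following.

\begin{corollary}
For $d\ge2$ and every $T$, the minimax regret with adaptive arm sets is within a factor $O(\log^{1/4}m)$ of $\min\{T,(m\ell)^{1/4}\sqrt{TD}\}$. If $K\ge d^{1+\epsilon}$, the factor depends only on $\epsilon$.
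\end{corollary}

For $K=\mathrm{poly}(d)$, Theorem~\ref{thm:audit} gives $\widetilde O(d^{3/4}\sqrt T)$, against $\widetilde O(d\sqrt T)$ for LinIMED. For $K\le d$ it gives $\widetilde O(K^{1/4}\sqrt{dT})$, against $\widetilde O(\sqrt{KdT})$ for SquareCB. Because of its logarithmic factors, it improves on both only once $m$ exceeds a power of $\log(dKT)$.

Theorem~\ref{thm:ghost} improves on LinIMED-3 for every $K$. For $K=\infty$ and long horizons, it recovers the known order $d\sqrt{T\log T}$. Since $D\le\sqrt T$, it also gives the dimension-free bound $35(K\log K)^{1/4}T^{3/4}$. The classical bounds in that regime are $O(K^{1/2}T^{3/4})$ and $\Omega(K^{1/4}T^{3/4})$ \citep{abelong,abl}. For $T\ge d^3$, Theorem~\ref{thm:lower} exceeds Jin's lower bounds by a factor of order at least $\sqrt{\log T}$.

\section{Proof of Theorem~\ref{thm:audit}}
We first prove four lemmas. They hold however the distributions $p_t$ are chosen.

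\begin{lemma}\label{lem:lift}
We have $\lambda\le\frac32D$, $\ \sum_{t}\sigma_t^2(X_t)\le4D$ and $\EE\|\zeta\|^2\le9D$.
\end{lemma}
\begin{proof}
The cases $\sqrt T\le d$ and $\sqrt T>d$ both give $D\ge\lambda\log2$ and $d\log(1+T/(\lambda d))\le2D$. Write $a_t=\sigma_t^2(X_t)\le1/\lambda\le1$. Then
\[
\sum_t\frac{a_t}{2}\le\sum_t\frac{a_t}{1+a_t}\le\sum_t\log(1+a_t)=\log\frac{\det V_T}{\lambda^d}\le d\log\Big(1+\frac T{\lambda d}\Big)\le2D.
\]
The vector $G_t=V_t(\hat\theta_t-\theta^*)$ satisfies $G_0=-\lambda\theta^*$ and $G_t=G_{t-1}+\eta_tX_t$. The noise has conditional mean zero and conditional variance at most one. So the Sherman--Morrison formula gives
\[
\EE\big[\|G_t\|^2_{V_t^{-1}}\mid\mathcal F_t,X_t\big]\le\|G_{t-1}\|^2_{V_{t-1}^{-1}}-\frac{e_t^2}{1+a_t}+\frac{a_t}{1+a_t}.
\]
Summing yields $\EE\sum_te_t^2\le2(\lambda+2D)$. Hence $\EE\|\zeta\|^2\le3\lambda+4D\le9D$.
\end{proof}

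Note that $\chi\ge0.9\,m^{1/4}$. If $T<m$, then $D\ge\frac23\sqrt T$ and the claimed bound exceeds $2T$, so arbitrary play suffices. Assume from now on that $T\ge m$. Then $\nu\le\sqrt m/2\le\lambda/2$, and so $\nu\|f_t\|^2\le\frac12$. Put
\[
P_t=I-\nu f_tf_t^\top,\qquad \Pi_{s,t}=P_t\cdots P_s,\qquad\Pi_{s,s-1}=I,\qquad H_t=\EE_{x\sim p_t}xx^\top.
\]
Each $P_t$ is a contraction, and $z_t^{s,x}=\Pi_{s,t}\Phi_sx$.

\begin{lemma}[The audits are valid]\label{lem:valid}
With probability at least $1-1/T$, every $\cC_t$ contains the ball of radius $\frac12$ around $\zeta$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_s$, fix $x\in\cA_s$, and drop the superscripts. By \eqref{eq:lift}, $y_r=\ip{\zeta}{f_r}+\eta_r$. Also $\Phi_sx-z_t=\sum_{r=s}^tw_rf_r$. Therefore
\[
o_t-\ip{\zeta}{\Phi_sx-z_t}=\sum_{r=s}^tw_r\eta_r .
\]
Each $w_r$ is determined before $\eta_r$ is drawn, and
\[
\|z_{r-1}\|^2-\|z_r\|^2=(2/\nu-\|f_r\|^2)\,w_r^2\ge w_r^2/\nu .
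\]
Thus $\sum_rw_r^2\le\nu\sigma_s^2(x)$ on every path. Apply the maximal inequality to the supermartingales $\exp(a\sum w_r\eta_r-\frac{a^2}2\sum w_r^2)$ and optimize over $a$. This gives
\[
\PP\Big(\max_{t\ge s}\Big|\sum_{r=s}^tw_r\eta_r\Big|>\sqrt2\chi\sigma_s(x)\ \Big|\ \mathcal F_s\Big)\le2e^{-\chi^2/\nu}=2e^{-2\iota_K}\le\frac1{KT^2}.
\]
Take a union bound over the at most $KT$ audits. The claim follows because $\|\Phi_sx-z_t\|\le2\sigma_s(x)$ and $\sqrt2\chi+1\le3\chi$.
\end{proof}

An individual residual need not shrink, because the environment can avoid its direction. The next lemma shows that the residuals cannot accumulate in any one direction. Let $F_s=\EE_s[f_sf_s^\top]=\Phi_sH_s\Phi_s^\top$ and
\[
M_t=\nu\sum_{s=1}^t\Pi_{s,t-1}F_s\Pi_{s,t-1}^\top .
\]

\begin{lemma}[The residuals are spread out]\label{lem:res}
With probability at least $1-1/T$, we have $M_t\preceq7\iota I$ for all $t\in[T]$.
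\end{lemma}
\begin{proof}
Let $n=d+T$, $N_0=-I$ and $N_t=P_tM_tP_t-I$. Then $M_t=N_{t-1}+I+\nu F_t$. For $a\in[0,1]$ we have $1-(1-a)^2\ge2a(1-a)^2$, so $I-P_t^2\succeq P_t(2\nu f_tf_t^\top)P_t$. Consequently,
\[
N_t\preceq P_tA_tP_t,\qquad A_t:=N_{t-1}+\nu F_t-2\nu f_tf_t^\top .
\]
Let $A_+$ be the positive part of $A_t$. Then $P_tA_tP_t\preceq P_tA_+P_t$, and the latter matrix has the same eigenvalues as $A_+^{1/2}P_t^2A_+^{1/2}\preceq A_+$. The trace exponential is monotone, so
\[
\tr e^{N_t}\le\tr e^{A_+}\le\tr e^{A_t}+n .
\]
We now use a consequence of Lieb's theorem \citep[Corollary~3.3]{tropp}: for symmetric matrices, $A$ fixed and $Z$ random, $\EE\tr e^{A+Z}\le\tr\exp(A+\log\EE e^Z)$. Since $e^{-2a}\le1-a$ on $[0,\frac12]$,
\[
\log\EE_te^{-2\nu f_tf_t^\top}\preceq\EE_te^{-2\nu f_tf_t^\top}-I\preceq-\nu F_t .
\]
Hence $\EE_t\tr e^{A_t}\le\tr e^{N_{t-1}}$, and by induction $\EE\tr e^{N_t}\le n(t+1)$.

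By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $N_t\preceq\log(nT^3)I$ for all $0\le t<T$. On this event, $M_t\preceq(\log(nT^3)+\frac32)I\preceq7\iota I$ for all $t\in[T]$.
\end{proof}

Let $\mathcal E$ be the intersection of the events in Lemmas~\ref{lem:valid} and~\ref{lem:res}.

\begin{lemma}[Prediction error]\label{lem:pred}
On $\mathcal E$, there are vectors $\omega_1,\dots,\omega_T\in\RR^d$ such that
\[
|\mu(x)-\hat\mu_s(x)|\le b\,\sigma_s(x)+|\ip{\omega_s}{x}|\quad\text{for all }s\in[T],\ x\in\cA_s,
\qquad
\sum_{s=1}^T\|\omega_s\|_{H_s}^2\le\frac{7\iota J^2}{\nu}\|\zeta\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\zeta_a=\hat\zeta_a$ for $0\le a<T$, and $\zeta_a=\zeta$ for $T\le a\le2^{J-1}$. Let $\mathcal D$ be the set of dyadic intervals $Q=[a,a']=[i2^j,(i+1)2^j]\subseteq[0,2^{J-1}]$ with integers $i,j\ge0$ and $a<T$. For such an interval, write $a(Q)=a$ and $u_Q=\zeta_{a'}-\zeta_a$.

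The sets $\cC_t$ are nested and contain $\zeta$, so $\zeta_a$ and $\zeta_{a'}$ both lie in $\cC_a$. Since $\zeta_a$ has least norm in this convex set, $\ip{\zeta_a}{u_Q}\ge0$. Thus $\|u_Q\|^2\le\|\zeta_{a'}\|^2-\|\zeta_a\|^2$. Telescoping for each of the $J$ interval lengths gives
\begin{equation}\label{eq:energy}
\sum_{Q\in\mathcal D}\|u_Q\|^2\le J\|\zeta\|^2 .
\end{equation}

Fix $s$. Split $[s-1,2^{J-1}]$ into at most $J$ dyadic intervals, one for each nonzero binary digit of its length. Let $\mathcal D_s$ consist of those that belong to $\mathcal D$. The other intervals have zero increment, so $\zeta-\hat\zeta_{s-1}=\sum_{Q\in\mathcal D_s}u_Q$. By \eqref{eq:lift}, for $x\in\cA_s$,
\[
\mu(x)-\hat\mu_s(x)=\sum_{Q\in\mathcal D_s}\ip{u_Q}{\Phi_sx-z^{s,x}_{a(Q)}}+\ip{\omega_s}{x},\qquad
\omega_s:=\sum_{Q\in\mathcal D_s}\Phi_s^\top\Pi_{s,a(Q)}^\top u_Q .
\]
A term of the first sum vanishes if $a(Q)=s-1$. Otherwise its absolute value is at most $6\chi\sigma_s(x)$, because $u_Q$ is the difference of two points of $\cC_{a(Q)}$. As $b=6J\chi$, this proves the first claim.

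If $Q\in\mathcal D_s$, then $s\le a(Q)+1$. By the Cauchy--Schwarz inequality,
\[
\sum_s\|\omega_s\|^2_{H_s}\le J\sum_{Q\in\mathcal D}\ \sum_{s\le a(Q)+1}\big\|\Phi_s^\top\Pi_{s,a(Q)}^\top u_Q\big\|^2_{H_s}=\frac J\nu\sum_{Q\in\mathcal D}u_Q^\top M_{a(Q)+1}u_Q .
\]
Lemma~\ref{lem:res} and \eqref{eq:energy} now give the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
\textbf{Regret.} We have $R_T=\EE\sum_t\bar\Delta_t$, where $\bar\Delta_t=\sum_xp_t(x)\Delta_t(x)$. The vectors $\omega_t$ depend on the future, so we bound $\bar\Delta_t$ separately on each path in $\mathcal E$. Lemma~\ref{lem:pred} gives
\[
\Delta_t(x)\le\hat\Delta_t(x)-\hat\Delta_t(x_t^*)+2b\,\sigma_t(x)+|\ip{\omega_t}{x_t^*}|+|\ip{\omega_t}{x}| .
\]
By construction, $\sum_xp_t(x)\hat\Delta_t(x)\le\varepsilon$ and $H_t\succeq\sum_x\pi_t(x)xx^\top/g_t(x)$. The design property and the AM--GM inequality then give
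\begin{align*}
|\ip{\omega_t}{x_t^*}|&\le\sqrt{2m\,g_t(x_t^*)}\,\|\omega_t\|_{H_t}\le\varepsilon+\hat\Delta_t(x_t^*)+\frac m{2\varepsilon}\|\omega_t\|^2_{H_t},\\
\sum_xp_t(x)|\ip{\omega_t}{x}|&\le\|\omega_t\|_{H_t}\le\varepsilon+\frac1{4\varepsilon}\|\omega_t\|^2_{H_t}.
\end{align*}
Hence, on $\mathcal E$,
\[
\bar\Delta_t\le3\varepsilon+\frac m\varepsilon\|\omega_t\|^2_{H_t}+2b\,\EE_t\sigma_t(X_t).
\]
The complement of $\mathcal E$ contributes at most $2T\cdot2/T=4$ to the regret. Lemma~\ref{lem:lift} gives $\sum_t\sigma_t(X_t)\le2\sqrt{TD}$ and $\EE\|\zeta\|^2\le9D$, and \eqref{eq:par} gives $m\iota/\nu=2\chi^2$. Therefore
\[
R_T\le4+3\varepsilon T+\frac{126J^2\chi^2D}{\varepsilon}+4b\sqrt{TD}=4+(18+21+24)J\chi\sqrt{TD}.
\]

\textbf{Running time.} There are at most $KT$ audits, each storing a vector in $\RR^{d+T}$. The designs are computed by the Frank--Wolfe method. It remains to compute $\hat\zeta_t$, which minimizes $\|\vartheta\|^2$ subject to at most $2KT^2$ linear inequalities.

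By Markov's inequality, $\|\zeta\|\le3\sqrt{DT}$ with probability at least $1-1/T$. Suppose that this and $\mathcal E$ both hold. Then $\cC_t\cap\{\|\vartheta\|\le3\sqrt{DT}+1\}$ contains $\hat\zeta_t$ and a ball of radius $\frac12$. In $O((d+T)^2\log(2dT))$ iterations, the ellipsoid method finds a feasible point whose squared norm is within $T^{-2}$ of the minimum. By convexity, this point is within $1/T$ of $\hat\zeta_t$. We always stop after this many iterations, and use $0$ if no feasible point has been found.

Lemmas~\ref{lem:lift}--\ref{lem:pred} hold for any $p_t$, so they still apply to the exact minimizers. The approximate minimizers change each $\hat\mu_t(x)$ by at most $1/T$, which adds at most $2$ to the regret. The event $\|\zeta\|>3\sqrt{DT}$ adds at most $2$ more.
\end{proof}

\section{Future Work}
For $K\le d^{1+o(1)}$, Theorems~\ref{thm:ghost} and~\ref{thm:lower} can still differ by a factor of order $\log^{1/4}m$. We also do not know whether the exact rate of LinGhost is attainable in polynomial time. We have not tested the algorithms empirically. LinAudit stores every arm it has seen, and a version with less memory would be of practical interest.

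\appendix

\section{Proof of the regret bound for LinGhost (Proof of Theorem~\ref{thm:ghost})}
If $R_*>T/2$, then $R_T\le2T\le4R_*$. So assume $R_*\le T/2$, which gives $\beta\le\frac18$ and $\gamma\le\frac14$. Put $r_t(x)=\mu(x)+B_t(x)\in[-1,3]$ and
\[
W_t=\EE_{z\sim\cN(0,\tau^2I)}\exp\Big(\beta\sum_{s\le t}\hat r_s(x_s(z))\Big),\qquad W_0=1.
\]
The design property gives $xx^\top\preceq(m/\gamma)H_t$ for $x\in\cA_t$. So every arm lies in the range of $H_t$, $\|x\|^2_{H_t^\dagger}\le m/\gamma$, and $\EE_t\hat r_t(x)=r_t(x)$.

For a fixed path, let $q_t^*$ be the law of $x_t(\zeta+\tau g)$ with $g\sim\cN(0,I)$. By \eqref{eq:lift}, this arm maximizes
\begin{equation}\label{eq:ghost}
\mu(x)+\xi(x)+\tfrac c2\sigma_t^2(x),\qquad\xi(x):=\tau\ip{g}{\Phi_tx}\sim\cN(0,\tau^2\sigma_t^2(x)).
\end{equation}
In particular, $q_t^*$ is $\mathcal F_t$-measurable, although $\zeta$ need not be.

\subsection{Statement of Lemmas for LinGhost}
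\begin{lemma}\label{lem:W}
$\EE\log W_T\le\beta\,\EE\sum_tr_t(X_t)+24\beta^2mT$.
\end{lemma}
\begin{lemma}\label{lem:comp}
For every $t$, $\int r_t\,dq_t^*\ge\mu(x_t^*)-5\tau^2\ell/c$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:W}}
Fix $x\in\cA_t$ and let $a=\beta x^\top H_t^\dagger X_t$, so that $|a|\le\frac12$. By Assumption~\ref{as},
\[
\EE[e^{\beta\hat r_t(x)}\mid\mathcal F_t,X_t]\le e^u,\qquad u:=a\mu(X_t)+a^2/2+\beta B_t(x)\le1 .
\]
Use $e^u\le1+u+u^2$ and $u^2\le2(5a/4)^2+8\beta^2$. Since $\EE_t[a\mu(X_t)]=\beta\mu(x)$ and $\EE_ta^2=\beta^2\|x\|^2_{H_t^\dagger}$, we obtain
\[
\EE_te^{\beta\hat r_t(x)}\le1+\beta r_t(x)+4\beta^2\|x\|^2_{H_t^\dagger}+8\beta^2 .
\]
Now $W_t/W_{t-1}=\int e^{\beta\hat r_t}dq_t$ and $\int\|x\|^2_{H_t^\dagger}dq_t\le m/(1-\gamma)\le2m$. Hence
\[
\EE_t\log(W_t/W_{t-1})\le\beta\int r_t\,dq_t+16\beta^2m .
\]
Finally, $\int r_t\,dq_t\le\EE_tr_t(X_t)+4\gamma$ and $4\gamma=8m\beta$. Summing over $t$ proves the lemma.\qed

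\subsection{Proof of Lemma~\ref{lem:comp}}
Let $x'$ maximize \eqref{eq:ghost}, and put $Z=\max_{x\in\cA_t}(|\xi(x)|-\frac c2\sigma_t^2(x))_+$. Comparing $x'$ with $x_t^*$ gives $\Delta_t(x')\le c\,\sigma_t^2(x')+2Z$. Since also $\Delta_t(x')\le2$, we have $\Delta_t(x')\le B_t(x')+2Z$. It therefore suffices to show that $\EE_gZ\le\frac52\tau^2\ell/c$.

If $K<\infty$, the Gaussian moment generating function gives $\EE_ge^{cZ/\tau^2}\le1+2K\le K^{5/2}$. By Jensen's inequality, $\EE_gZ\le\frac52\tau^2(\log K)/c$.

For any $K$, let $g'$ be the projection of $g$ onto the $d$-dimensional range of $\Phi_t$. Then $|\xi(x)|\le\tau\|g'\|\sigma_t(x)$, so $Z\le\tau^2\|g'\|^2/(2c)$ and $\EE_gZ\le\tau^2d/(2c)$.\qed

\subsection{Proof of Theorem~\ref{thm:ghost}}
On each path, the Gibbs variational inequality with the measure $\cN(\zeta,\tau^2I)$ gives
\[
\log W_T\ge\beta\sum_t\int\hat r_t\,dq_t^*-\frac{\|\zeta\|^2}{2\tau^2}.
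\]
Since $q_t^*$ is $\mathcal F_t$-measurable, $\EE_t\int\hat r_t\,dq_t^*=\int r_t\,dq_t^*$. Take expectations and apply Lemmas~\ref{lem:lift}, \ref{lem:W} and~\ref{lem:comp}, noting that $\sum_tB_t(X_t)\le4cD$. This yields
\[
R_T\le\frac{5\tau^2\ell T}{c}+4cD+24\beta mT+\frac{5D}{\beta\tau^2}=(5+4+6+20)R_*=35R_* ,
\]
as claimed.\qed

\section{Proof of the lower bound (Proof of Theorem~\ref{thm:lower})}
As in \citet{jin}, we repeatedly hide a good arm inside a Gaussian posterior and track the trace of the posterior precision. We add two ingredients. First, the arms grow as the posterior shrinks, which gives the logarithm in $D$. \citet{li19} use growing arms for the same purpose in the oblivious case. Second, the arms are projected away from the informative directions in every round, which gives the factor $\ell_0$.

Put $k=\lfloor d/2\rfloor\ge d/3$ and $\kappa_0=m\ell_0\in[1,d^2]$. Symbols introduced in this appendix are local to it.

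\subsection{Statement of Lemmas for the lower bound}
\begin{lemma}\label{lem:code}
Let $2\le N\le e^{k/100}$ and $1\le s\le k\wedge N$ be integers. There are unit vectors $u_1,\dots,u_N\in\RR^k$ such that every orthogonal projection $\Pi$ of rank at most $s/100$ has $\|\Pi u_j\|^2>\frac12$ for fewer than $s$ indices $j$.
\end{lemma}

\begin{lemma}\label{lem:game}
There is a universal $c_0\in(0,1]$ such that, for all $d,K\ge2$, there are unit vectors $u_1,\dots,u_N\in\RR^k$, with $N\le K$, having the following property. Let $j^*$ be uniform on $[N]$, let $h_0$ be an independent Gaussian vector, and let $\delta\ge0$. Suppose that pulling $v$ gives $\ip{v}{\delta u_{j^*}+h_0}$ plus standard Gaussian noise. Then there is a rule that maps past pulls and rewards to a set $\mathcal V_t$ of at most $N$ vectors in the unit ball, such that whenever $n\delta^2\le c_0\kappa_0$, the pulls $v_t\in\mathcal V_t$ of every deterministic learner satisfy
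\[
\EE\max_{v\in\mathcal V_t}\ip{v-v_t}{u_{j^*}}\ge\tfrac18\qquad\text{for all }t\le n.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:code}}
Take independent $g_j\sim\cN(0,I_k)$ and put $u_j=g_j/\|g_j\|$. The chi-squared lower tail gives $\PP(\|g_j\|^2<k/2)\le e^{-k/16}$.

For a matrix $G$ whose columns are $s$ of the $g_j$, let $f(G)=\sup_\Pi\|\Pi G\|_F$, where $\Pi$ has rank at most $s/100$. This function is $1$-Lipschitz, and
\[
\EE f(G)\le\tfrac{\sqrt s}{10}\,\EE\|G\|_{\rm op}\le\tfrac{\sqrt s}{10}(\sqrt k+\sqrt s)\le\sqrt{sk}/5 .
\]
Gaussian concentration gives $\PP(f(G)\ge\sqrt{sk}/2)\le e^{-0.045sk}$.

The hypotheses force $k\ge69$, so $Ne^{-k/16}+N^se^{-0.045sk}\le2e^{-0.035k}<1$. Hence some outcome has all $\|g_j\|^2\ge k/2$ and all $f(G)^2<sk/4$. For this outcome, $s$ indices with $\|\Pi u_j\|^2>\frac12$ would give $f(G)^2>sk/4$, which is impossible.\qed

\subsection{Proof of Lemma~\ref{lem:game}}
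Choose a universal $m_0\ge32\cdot6400$ so large that $d\ge m_0$ implies $\lfloor e^{k/100}\rfloor\ge16ke^{k/200}$. Put $c_0=1/(4m_0^2)$.

\textbf{Case 1:} $m<m_0$. Then $\kappa_0\le m_0^2$, so $n\delta^2\le\frac14$. Take $N=2$, $u_2=-u_1$ and $\mathcal V_t=\{u_1,u_2\}$. Even if $h_0$ is revealed, the laws of the observations under $j^*=1$ and $j^*=2$ have relative entropy at most $2n\delta^2\le\frac12$. By Pinsker's inequality, $\PP(v_t\ne u_{j^*})\ge\frac14$, which proves the claim.

\textbf{Case 2:} $m\ge m_0$. Apply Lemma~\ref{lem:code} with $N=K\wedge\lfloor e^{k/100}\rfloor$ and $s=k\wedge\lfloor N/16\rfloor$. Then $s\ge m/32\ge6400$ and $N/s\ge16$. If $N=K$, then $N/s\ge\max\{16,K/d\}\ge\sqrt{e+K/d}$. Otherwise $\log(N/s)\ge k/200\ge d/600$. In both cases $s\log(N/s)\ge\kappa_0/19200$, and therefore
\begin{equation}\label{eq:budget}
n\delta^2\le s\log(N/s)/200 .
\end{equation}

Let $\Sigma_t$ be the posterior mean of $u_{j^*}u_{j^*}^\top$ before round $t$. By Bayes' formula, it is a function of the past pulls and rewards that does not depend on the learner. Let $\Pi_t$ project onto the eigenvectors of $\Sigma_t$ with eigenvalue above $100/s$. Since $\tr\Sigma_t=1$, the rank of $\Pi_t$ is at most $s/100$. Offer
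\[
\mathcal V_t=\{(I-\Pi_t)u_j:\ j\in[N]\}.
\]
Then $\EE\ip{v_t}{u_{j^*}}^2=\EE\,v_t^\top\Sigma_tv_t\le100/s$. In particular, $\EE\ip{v_t}{u_{j^*}}\le\frac18$.

Let $\mathcal Y$ denote the rewards before round $t$. Given $(j^*,h_0)$, compare their law with the law obtained by deleting $\delta u_{j^*}$ from the rewards, while the rule and the learner remain the same functions of the past. The second law does not depend on $j^*$. Independence of $j^*$ and $h_0$, the chain rule for relative entropy and \eqref{eq:budget} bound the mutual information:
\[
I(j^*;\mathcal Y)\le I(j^*;\mathcal Y\mid h_0)\le\frac{\delta^2}2\sum_{r<t}\EE\ip{v_r}{u_{j^*}}^2\le\frac{50n\delta^2}s\le\frac14\log\frac Ns .
\]
The list $\{j:\|\Pi_tu_j\|^2>\frac12\}$ is a function of $\mathcal Y$ and has fewer than $s$ members. By Fano's inequality, it contains $j^*$ with probability at most $(I(j^*;\mathcal Y)+\log2)/\log(N/s)\le\frac12$. Hence
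\[
\EE\max_{v\in\mathcal V_t}\ip{v}{u_{j^*}}\ge\EE\big[1-\|\Pi_tu_{j^*}\|^2\big]\ge\tfrac14 .
\]
Subtracting the bound $\frac18$ for the learner finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Parameters.} Let $\kappa=\kappa_0\wedge T\le\lambda^2$, $q=T/\lambda^2\ge1$, $a=1+\frac13\log q\le q^{1/3}$ and $c_1=2^{-30}c_0$. Put
\[
\epsilon=\frac{\sqrt\kappa}{2\lambda},\qquad\rho=\epsilon k,\qquad M=\Big\lfloor\frac{a\lambda}{\sqrt\kappa}\Big\rfloor,\qquad n=\Big\lfloor\frac TM\Big\rfloor,\qquad\varsigma^2=\frac{c_1\kappa}{n\rho}.
\]
Then $\epsilon\le\frac12$, $1\le M\le\sqrt T$, $n\ge T/(2M)$ and $\rho\ge\sqrt\kappa\,d/(6\lambda)\ge\sqrt\kappa/6\ge\frac16$. It follows that
\begin{equation}\label{eq:cond}
16n\varsigma^2\rho\le c_0\kappa_0,\qquad n\varsigma^2\le36c_1\rho\le\rho/4096,\qquad d\varsigma^2\le12c_1a/q .
\end{equation}
Draw $\theta^*\sim\cN(0,(2^{18}d)^{-1}I)$. We run $M$ phases of $n$ rounds each, and offer only the zero arm afterwards. The environment will not depend on the learner's policy, so we may assume that the learner is deterministic. Certain auxiliary variables are declared public, which can only help the learner.

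\textbf{One phase.} Suppose that $\theta^*\sim\cN(\theta_0,\Lambda^{-1})$ given the public history, and condition on that history. Choose $U\in\RR^{d\times k}$ with orthonormal columns that are orthogonal to $\Lambda^{1/2}\theta_0$ and lie in the span of the $k+1$ lowest eigenvectors of $\Lambda$.

Let $W=\Lambda^{1/2}(\theta^*-\theta_0)$. The environment draws a fresh $W'\sim\cN(0,I_d)$ and sets
\[
G=\sqrt\epsilon\,W+\sqrt{1-\epsilon}\,W',\qquad G'=\sqrt{1-\epsilon}\,W-\sqrt\epsilon\,W' .
\]
These are independent standard Gaussian vectors, and $W=\sqrt\epsilon\,G+\sqrt{1-\epsilon}\,G'$.

Put $g=U^\top G$. The environment draws $j^*$ uniformly from $[N]$. It then draws a Haar orthogonal matrix $O$ conditioned on $Ou_{j^*}=g/\|g\|$. By rotation invariance, $\|g\|$, $O$ and $j^*$ are independent. The vector $h=O^\top U^\top G'\sim\cN(0,I_k)$ is independent of $(G,O,j^*)$.

Make $\|g\|$ and $O$ public, and associate with each $v\in\RR^k$ the arm $x(v)=\varsigma\Lambda^{1/2}UOv$. Its mean reward is
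\[
\mu(x(v))=\ip{v}{\delta u_{j^*}+h_0},\qquad\delta=\varsigma\sqrt\epsilon\,\|g\|,\qquad h_0=\varsigma\sqrt{1-\epsilon}\,h .
\]
For $n$ rounds, the environment offers $x(\mathcal V_t)$, with $\mathcal V_t$ given by Lemma~\ref{lem:game}. It then makes $G$ and $j^*$ public.

Given $(G,O,j^*)$, the parameter is Gaussian with precision $\Lambda/(1-\epsilon)$. Each pull is a function of these variables and of earlier rewards. So the posterior after the phase is again Gaussian, with precision $\Lambda'=\Lambda/(1-\epsilon)+\sum X_tX_t^\top$, where the sum runs over the phase. The construction can therefore be repeated.

\textbf{The arms lie in the unit ball.} The $(k+1)$-th smallest eigenvalue of $\Lambda$ is at most $2\tr\Lambda/d$. So every arm of the phase has $\|x\|^2\le2\varsigma^2\tr\Lambda/d$. Since $n\varsigma^2\le\rho\le\epsilon d/2$, we get $\tr\Lambda'\le(1+3\epsilon)\tr\Lambda$. The initial trace is $2^{18}d^2$, and $\epsilon M\le a/2$. By \eqref{eq:cond}, every arm of every phase satisfies
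\[
\|x\|^2\le2^{19}d\varsigma^2e^{3a/2}\le2^{19}\cdot12c_1e^{3/2}q^{-1/6}<1 .
\]

\textbf{Regret in one round.} Let $v_t^*$ maximize $\ip{v}{u_{j^*}}$ over $\mathcal V_t$, and put $z=v_t^*-v_t$, so that $\|z\|\le2$. Then
\[
\Delta_t(X_t)\ge\Xi:=\delta\ip{z}{u_{j^*}}+\ip{z}{h_0}.
\]
The first term is nonnegative. When $\|g\|\le4\sqrt k$, \eqref{eq:cond} gives $n\delta^2\le c_0\kappa_0$, so Lemma~\ref{lem:game} applies conditionally on $(\|g\|,O)$. Moreover,
\[
\EE\big[\|g\|\mathbf 1\{\|g\|\le4\sqrt k\}\big]\ge\sqrt{2k/\pi}-\sqrt k/4\ge\sqrt k/2 .
\]
So the first term has mean at least $\varsigma\sqrt\rho/16$. Its $L^2$ norm is at most $2\varsigma\sqrt\rho$.

For the second term, condition on $(G,O,j^*)$ and on the earlier rewards of the phase. This determines $z$. The vector $h$ is then Gaussian, with some mean $\bar h$ and with precision $A=I+(1-\epsilon)\varsigma^2\sum_{r<t}v_rv_r^\top$. We have
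\[
\EE\|\bar h\|^2=k-\EE\tr A^{-1}\le\EE\tr(A-I)\le n\varsigma^2 .
\]
Consequently,
\[
|\EE\ip{z}{h_0}|\le2\varsigma\sqrt{n\varsigma^2}\le\varsigma\sqrt\rho/32,\qquad \EE\ip{z}{h_0}^2\le4\varsigma^2(1+n\varsigma^2)\le28\varsigma^2\rho .
\]
Thus $\EE\Xi\ge\varsigma\sqrt\rho/32$ and $(\EE\Xi^2)^{1/2}\le8\varsigma\sqrt\rho$. Both bounds remain true after averaging over the history before the phase. Markov's inequality gives $\PP(\|\theta^*\|>1)\le2^{-18}$. By the Cauchy--Schwarz inequality,
\[
\EE\big[\Delta_t(X_t)\mathbf 1\{\|\theta^*\|\le1\}\big]\ge\varsigma\sqrt\rho\,\big(\tfrac1{32}-8\cdot2^{-9}\big)=\varsigma\sqrt\rho/64 .
\]

\textbf{Conclusion.} Sum over the $Mn$ rounds and use $M\ge a\lambda/(2\sqrt\kappa)$. For some fixed $\theta^*$ in the unit ball,
\[
R_T\ge\frac{Mn\varsigma\sqrt\rho}{64}=\frac{M\sqrt{c_1\kappa n}}{64}\ge\frac{\sqrt{c_1}}{128}\,\kappa^{1/4}\sqrt{a\lambda T}.
\]
If $\kappa=T$, then $\lambda=\sqrt T$, and the right side is a constant multiple of $T$. Otherwise $\kappa=m\ell_0$, and it suffices to check that $D\le\frac32a\lambda$. For $T\le d^2$ this follows from $D\le\sqrt T=\lambda$. For $T>d^2$ it follows from $D\le d(\log2+\frac12\log q)$.\qed

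\section{Proof of the regret bound for SupLinIMED$^+$ (Proof of Theorem~\ref{thm:sup})}
For $0\le s\le S'$, let $h_s=\ell+(S'-s)\log4\ge\log2$ and $\epsilon_s=4\sqrt{h_s}\,2^{-s}$. The index rule keeps exactly the arms with $\hat\Delta^s(x)\le2\epsilon_s$. Say that round $t$ \emph{fails} in layer $s$ if it executes Step~2 there and $|\ip{\hat\theta^s-\theta^*}{x}|>\epsilon_s$ for some $x\in\hat\cA_s$.

\textbf{Probability of failure.} Draw independent copies $\eta_t^1,\dots,\eta_t^{S'+1}$ of each $\eta_t$. Use $\eta_t^s$ when round $t$ ends in layer $s$, where $s=S'+1$ means that the round passes every layer. This does not change the law of the interaction.

Condition on all copies with superscript below $s$. This determines which rounds reach layer $s$, their sets $\hat\cA_s$, and the contexts stored in layer $s$. So at any given round, $\xi=(V^s)^{-1/2}\sum_{r\in\Psi^s}X_r\eta_r^s$ satisfies $\EE e^{\ip{v}{\xi}}\le e^{\|v\|^2/2}$ for all $v$. Averaging over $v\sim\cN(0,I/2)$ gives $\EE e^{\|\xi\|^2/4}\le2^{d/2}$. In Step~2, every $x\in\hat\cA_s$ has
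\[
\|(V^s)^{-1/2}x\|\le2^{-s},\qquad|\ip{\hat\theta^s-\theta^*}{x}|\le|\ip{\xi}{(V^s)^{-1/2}x}|+2^{-s}.
\]
A failure requires the inner product on the right to exceed $2\sqrt{h_s}\,2^{-s}$ in absolute value. We may bound this either by a union bound over the arms or through $\|\xi\|$. So the probability of failure is at most
\[
\min\{2Ke^{-2h_s},\ 2^{d/2}e^{-h_s}\}\le2e^{\ell-h_s}=2\cdot4^{s-S'}.
\]

\textbf{Regret.} Suppose that a round reaches layer $s$ without an earlier failure. By induction, $\hat\cA_s$ contains $x_t^*$ and all its arms have gap at most $4\epsilon_{s-1}$; the case $s=1$ uses $4\epsilon_0\ge2$. The arm eventually pulled lies in $\hat\cA_s$.

Charge each round to the layer of its first failure or, if there is none, to the layer in which it ends. The determinant argument of Lemma~\ref{lem:lift}, with $1$ in place of $\lambda$, gives $|\Psi^s|\le2\Gamma4^s$. Therefore
\[
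R_T\le4T\epsilon_{S'}+8\big(\Gamma4^{S'}+T\big)\sum_{s=1}^{S'}4^{s-S'}\epsilon_{s-1}.
\]
Since $\epsilon_{S'-j}\le2^j\sqrt{1+2j}\,\epsilon_{S'}$, Jensen's inequality bounds the sum by
\[
4\epsilon_{S'}\sum_{j\ge1}2^{-j}\sqrt{1+2j}\le4\sqrt5\,\epsilon_{S'}\le9\epsilon_{S'}.
\]
Finally, $\sqrt{T/\Gamma}\le2^{S'}\le2\sqrt{T/\Gamma}$, and so
\[
R_T\le4\sqrt\ell\,2^{-S'}\big(76T+72\,\Gamma4^{S'}\big)\le880\sqrt{\ell\,T\Gamma},
\]
which is the claimed bound.\qed

\end{document}
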